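# Necessary and Sufficient Conditions for the Global Convergence of Riemannian Stochastic Hybrid Gradient Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid gradient algorithms mix a stochastic gradient with a recursive, biased estimator. We determine exactly which schedules of step sizes, mixing weights and batch sizes make the gradient tend to zero almost surely on every smooth nonconvex problem with bounded-variance, mean-square smooth noise. The schedules are arbitrary deterministic sequences and may contain restarts. Besides divergence of the sum of the step sizes, the criterion asks that one explicit series converge and one explicit sequence tend to zero. For stochastic gradient descent it reduces to the Robbins–Monro conditions. Sufficiency holds on every Riemannian manifold, without compactness or curvature bounds. Necessity holds in Hilbert space, and in finite dimension for dimension-free guarantees. As consequences, square-summable step sizes are neither necessary nor sufficient, the standard recursive momentum schedule can fail to converge, and no convergent schedule attains the optimal $N^{-2/3}$ rate with $N$ samples. We also obtain exact conditions for the Riemannian recursive gradient algorithm and for its three-term hybrid with SGD and SVRG.

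## 1 Introduction

Let $\mathcal M$ be a Riemannian manifold. We study the problem

$$\min_{\omega\in\mathcal M} f(\omega),\tag{P}$$

where $f$ is smooth, possibly nonconvex, and accessible through unbiased stochastic gradients. Principal component analysis, low-rank matrix completion and dictionary learning are examples.

For stochastic gradient descent, the classical requirements on the step sizes are the Robbins–Monro conditions $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$ [17]. They give almost sure convergence of the gradient to zero in Euclidean space [3] and for the Riemannian version, R-SGD [4]. The same holds for the variance-reduced algorithm R-SVRG, whose direction is also unbiased [18].

Recursive estimators [15, 7] and their Riemannian version R-SRG [10] have better complexity, but they are biased. Mixing them with a stochastic gradient gives hybrid SGD [19], STORM [5], ROOT-SGD [12] and Riemannian recursive momentum, R-SRM [8]. With step sizes of order $t^{-1/3}$ and mixing weights of order $t^{-2/3}$, R-SRM attains the optimal rate of [2] up to a logarithm. Recent analyses of related methods include [9, 21].

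Yang [20] combined R-SGD, R-SVRG and R-SRG with time-varying weights, and identified the bias as the obstacle to global convergence. That paper proves almost sure convergence under Robbins–Monro steps when the recursive weight is clipped using the exact gradient at every iteration. It also assumes periodic full gradients, three derivatives and a compact set containing the iterates. For prescribed weights it treats only a randomly selected iterate.

This raises the question of what replaces the Robbins–Monro conditions for a hybrid estimator. For ordinary stochastic approximation, sharp conditions on polynomial step sizes are given in [14]. For hybrid estimators we know only of sufficient conditions. Our **contributions** are the following.

1) We give a necessary and sufficient condition for arbitrary deterministic schedules (Theorem 1). No monotonicity or regularity is assumed.

2) We find all convergent polynomial schedules (Corollary 1). The R-SRM exponents form an excluded vertex of this region. That schedule fails even with identically distributed samples (Proposition 1).

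3) We show that almost sure convergence is incompatible with the optimal sample rate, and that a logarithmic factor reconciles them (Theorem 4).

4) We obtain exact conditions for R-SRG and for the unclipped three-term algorithm of [20] (Corollary 2 and Theorem 5).

The sufficiency proof uses perturbed Lyapunov functions [11] and time windows [11, 16]. Its last step is related to the argument of [13]. The idea of letting noise raise the objective in fresh coordinates is due to Drori and Shamir [6]. The new ingredients are a weight that measures this rise up to constants for any schedule, and a branching construction in which each descent causes further rises.

Section 2 gives the assumptions. Section 3 states and proves the criterion, Section 4 derives its consequences, and Section 5 concludes. The lemmas are proved in Appendix A.

Notation: $x_t\asymp y_t$ means that $x_t/y_t$ lies between two positive constants for large $t$. The vectors $\mathbf e_j$ are the coordinate vectors of $\ell^2$.

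## 2 Preliminaries and Assumptions

### 2.1 Preliminaries

Let $R$ be a retraction and $\mathcal T$ an associated vector transport [1]. We assume that each map $\mathcal T_\eta:T_\omega\mathcal M\to T_{R_\omega(\eta)}\mathcal M$ is a linear isometry. Besides finite-dimensional manifolds we allow $\mathcal M=\ell^2$. In $\mathbb R^d$ and $\ell^2$ we take $R_x(\eta)=x+\eta$ and $\mathcal T_\eta=\mathrm{id}$.

A sample at time $t$ is a random vector field $\operatorname{grad}f+\zeta_t$, which can be evaluated at several points. All samples are independent. As usual in stochastic approximation, the law of the noise $\zeta_t$ may depend on $t$.

### 2.2 Assumptions

**Assumption 1.** The function $f$ is continuously differentiable and $f_*=\inf f>-\infty$. There is $L\ge1$ such that, for all $\omega$ and $\eta\in T_\omega\mathcal M$,

$$f(R_\omega(\eta))\le f(\omega)+\langle\operatorname{grad}f(\omega),\eta\rangle+\tfrac L2\|\eta\|^2,$$

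$$\|\operatorname{grad}f(R_\omega(\eta))-\mathcal T_\eta\operatorname{grad}f(\omega)\|\le L\|\eta\|.$$

**Assumption 2.** There are $\sigma,M\ge0$ such that, for all $t$, $\omega$ and $\eta$,

$$\mathbb E\zeta_t(\omega)=0,\qquad \mathbb E\|\zeta_t(\omega)\|^2\le\sigma^2,\qquad \mathbb E\|\zeta_t(R_\omega(\eta))-\mathcal T_\eta\zeta_t(\omega)\|^2\le M^2\|\eta\|^2 .$$

A *problem* consists of $\mathcal M,R,\mathcal T,f$, the noise laws and a starting point $\omega_0$, subject to these assumptions.

## 3 Riemannian Hybrid Gradient Algorithm with Arbitrary Time-Varying Parameters

A *schedule* is a deterministic sequence of step sizes $\alpha_t>0$, weights $\psi_t\in[0,1]$ and batch sizes $b_t\in\{1,2,\dots,\infty\}$, with $\psi_0=0$. Put $\beta_t=1-\psi_t$. The value $b_t=\infty$ denotes a restart with the exact gradient, and is allowed only when $\psi_t=0$.

> **Algorithm 1.** For $t=0,1,2,\dots$:
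>
> 1. Let $\bar g_t=\operatorname{grad}f+\bar\zeta_t$ be the average of $b_t$ samples, with $\bar\zeta_t=0$ at a restart.
> 2. Set $V_t=\bar g_t(\omega_t)+\psi_t\mathcal T_{\eta_{t-1}}\big(V_{t-1}-\bar g_t(\omega_{t-1})\big)$.
> 3. Set $\eta_t=-\alpha_tV_t$ and $\omega_{t+1}=R_{\omega_t}(\eta_t)$.

Thus $V_t$ gives weight $\beta_t$ to R-SGD and weight $\psi_t$ to R-SRG. An R-SVRG term is added in Section 4.4.

Write $g_t=\operatorname{grad}f(\omega_t)$ and $e_t=V_t-g_t$. Let $\mathbb E_t$ denote expectation given the samples up to time $t$. These samples determine $\omega_{t+1}$. We have

$$e_t=\psi_t\mathcal T_{\eta_{t-1}}e_{t-1}+d_t,\qquad d_t=\bar\zeta_t(\omega_t)-\psi_t\mathcal T_{\eta_{t-1}}\bar\zeta_t(\omega_{t-1}),\tag{1}$$

and Assumption 2 gives

$$\mathbb E_td_{t+1}=0,\qquad \big(\mathbb E_t\|d_{t+1}\|^2\big)^{1/2}\le\frac{\beta_{t+1}\sigma+\psi_{t+1}M\alpha_t\|V_t\|}{\sqrt{b_{t+1}}}.\tag{2}$$

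The condition $\sum\alpha_t=\infty$ is necessary for convergence. If it fails, take a noiseless problem on $\mathbb R$ with $\omega_0=0$ and $f'=-1$ on $[0,\sum\alpha_t]$. **From now on we assume $\sum\alpha_t=\infty$.**

Let $\Psi_{t,u}=\prod_{j=t+1}^u\psi_j$ for $u\ge t$, and define

$$c_t=\sum_{u\ge t}\frac{\alpha_u\Psi_{t,u}}{\prod_{j=t}^u(1+\alpha_j)},\qquad w_t=\sum_{u\ge t}\alpha_uc_u\Psi_{t,u}^2\in(0,\infty].\tag{3}$$

Directly from these definitions,

$$\frac{\alpha_t}{1+\alpha_t}\le c_t\le1,\qquad c_t-\psi_{t+1}c_{t+1}=\alpha_t(1-c_t),\qquad w_t=\alpha_tc_t+\psi_{t+1}^2w_{t+1}.\tag{4}$$

Let $t^+$ be the least $u>t$ with $\alpha_t+\dots+\alpha_{u-1}\ge1$. We call $I_t=\{t,\dots,t^+-1\}$ a *window*. If its step sizes are at most 1, their sum lies in $[1,2]$. Finally, set

$$S=\sum_{t\ge0}\frac{\beta_t^2w_t}{b_t},\qquad \mu_t=\frac{\alpha_t^2\psi_{t+1}^2w_{t+1}}{b_{t+1}},\qquad \Theta_t=\sum_{u\in I_t}(\alpha_u^2+\mu_u).$$

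A term with a zero factor or an infinite batch size is zero.

**Theorem 1.** *For every schedule with $\sum\alpha_t=\infty$, the following are equivalent.*

*(a) $S<\infty$ and $\Theta_t\to0$.*

*(b) For every problem, $\|\operatorname{grad}f(\omega_t)\|\to0$ almost surely.*

*(c) For all $L,M,\sigma,\Delta$, the sum $\sum_t\alpha_t\mathbb E\|\operatorname{grad}f(\omega_t)\|^2$ is bounded uniformly over all dimensions $d$ and all problems on $\mathbb R^d$ with these constants and $f(\omega_0)-f_*\le\Delta$.*

We call such a schedule *convergent*.

**Remark 1.** The proof shows that an error of unit size in $V_t$ can raise the objective by an amount of order $w_t$. Hence $S$ measures the total rise caused by the R-SGD term. The quantity $\Theta_t$ measures the rise caused by the motion in one window, relative to the descent made there. For R-SGD we have $w_t=\alpha_t^2/(1+\alpha_t)$ and $\mu_t=0$. With single samples, (a) then reads $\sum\alpha_t^2<\infty$.

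### 3.1 The conditions are sufficient

For a horizon $T\le\infty$, define $\hat c_t\le c_t$ and $\hat w_t\le w_t$ by (3) with $\alpha_u$ replaced by zero for $u\ge T$. They satisfy (4) for $t<T$ and vanish for $t\ge T$. The windows are unchanged. We need two deterministic lemmas.

**Lemma 1.** *Let $I\subset[0,T)$ be a window whose step sizes are at most 1. For every $s$,*

$$\Big(\sum_{u\in I,\,u\ge s}\alpha_u\Psi_{s,u}\Big)^2\le15\sum_{u\in I,\,u\ge s}\alpha_u\hat c_u\Psi_{s,u}^2 .$$

**Lemma 2.** *Let $t_0<T<\infty$, and let $\alpha_t\le1$ for $t\ge t_0$. Suppose that numbers $\nu_u\ge0$, $t_0\le u<T$, satisfy*

$$\sum_{u\in I_t,\,u<T}\nu_u\le\rho,\qquad\sum_{u\in I_t,\,u<T}\frac{\nu_u}{\hat w_u}\le\rho\qquad(t\ge t_0).$$

*Then $\sum_{s\le u<T}\Psi_{s,u}^2\nu_u\le16\rho\,\hat w_s$ for $t_0\le s<T$.*

**Theorem 2.** *Consider any problem, and let $\delta=(500L^2(1+M^2))^{-2}$. Suppose that $S<\infty$ and that $\Theta_t\le\delta$ for all $t\ge t_0$. Then*

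$$\sum_t\alpha_t\,\mathbb E\big[\|g_t\|^2+c_t\|e_t\|^2\big]\le C,\tag{5}$$

*where $C$ depends only on the schedule, on $L,M,\sigma$ and on a bound $\Delta$ for $f(\omega_0)-f_*$. Moreover, $\|g_t\|\to0$ almost surely.*

*Proof.* Put $G_t=\mathbb E\|g_t\|^2$ and $E_t=\mathbb E\|e_t\|^2$. Assumption 1 gives $G_0\le2L\Delta$. By Assumption 1, (1), (2) and induction, each of $G_t$, $E_t$ and $\mathbb Ef(\omega_t)-f_*$ has a finite bound depending only on $t$ and the listed data.

For $t\ge t_0$ we have $\alpha_t\le\sqrt\delta\le1/(4L)$. Also $w_{t_0}<\infty$, because $\mu_{t_0}<\infty$. Fix a finite $T>t_0$. In Steps 1 and 2, sums run over $[t_0,T)$, where $\alpha_t\le2\hat c_t$. Define

$$X=\sum\alpha_tG_t,\qquad Y=\sum\alpha_t\hat c_tE_t .$$

**Step 1: descent.** Let $U_t=f(\omega_t)-\hat c_t\langle g_t,e_t\rangle$. By (1), isometry and Assumption 1,

$$\mathbb E_t\langle g_{t+1},e_{t+1}\rangle\ge\psi_{t+1}\big(\langle g_t,e_t\rangle-L\alpha_t\|V_t\|\|e_t\|\big).$$

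Using (4), which includes $\psi_{t+1}\hat c_{t+1}\le\hat c_t$, we obtain

$$\begin{aligned}
\mathbb E_tU_{t+1}-U_t&\le-\alpha_t\|g_t\|^2-\alpha_t\hat c_t\langle g_t,e_t\rangle+L\alpha_t\hat c_t\|V_t\|\|e_t\|+\tfrac L2\alpha_t^2\|V_t\|^2\\
&\le-\tfrac34\alpha_t\|g_t\|^2+2L\alpha_t\hat c_t\|g_t\|\|e_t\|+3L\alpha_t\hat c_t\|e_t\|^2\\
&\le-\tfrac12\alpha_t\|g_t\|^2+7L^2\alpha_t\hat c_t\|e_t\|^2 .
\end{aligned}$$

Since $U_T=f(\omega_T)\ge f_*$, summation gives

$$X\le2D+14L^2Y,\qquad D=\mathbb Ef(\omega_{t_0})-f_*+\sqrt{G_{t_0}E_{t_0}}.\tag{6}$$

**Step 2: the error.** Put $v_{t_0}=E_{t_0}$, and $v_s=\mathbb E\|d_s\|^2$ for $s>t_0$. By (1), $E_u=\sum_{s=t_0}^u\Psi_{s,u}^2v_s$. Hence $Y=\sum\hat w_sv_s$, and every sequence $\nu$ as in Lemma 2 satisfies

$$\sum\nu_uE_u\le16\rho Y.\tag{7}$$

Define $\hat\mu_t$ as $\mu_t$ with $\hat w$ in place of $w$. By (2),

$$Y\le B+4M^2\sum\hat\mu_t(G_t+E_t),\qquad B=w_{t_0}E_{t_0}+2\sigma^2S.\tag{8}$$

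Since $\hat\mu_t\le\min\{\mu_t,\alpha_t^2\hat w_t\}$, inequality (7) gives $\sum\hat\mu_tE_t\le16\delta Y$.

To bound $\sum\hat\mu_tG_t$, split the sum defining $\hat w_{t+1}$ at $t^+$. This gives

$$\hat\mu_t\le2\alpha_t^2+\mu_t',\qquad \mu_t'=\alpha_t^2\Psi_{t,t^+}^2\hat w_{t^+}/b_{t+1}.$$

Here $\mu'_t=0$ unless $t^+<T$, and $\mu_t'\le\min\{\mu_t,\alpha_t^2\hat w_u\}$ for every $u\in I_t$.

From $x^2-y^2\le2x(x-y)$ and Assumption 1 we get $G_u-G_{u+1}\le L\alpha_u(3G_u+E_u)$. Also $\min_{u\in I_t}G_u\le\sum_{u\in I_t}\alpha_uG_u$. Therefore

$$G_t\le L\sum_{u\in I_t}\alpha_u(4G_u+E_u).$$

Let $\nu_u=\alpha_u\sum_{t\ge t_0:\,u\in I_t}\mu_t'$. All indices in this sum belong to the window of the smallest one, so $\nu_u\le\delta\alpha_u\min\{1,\hat w_u\}$. Applying (7) with $\rho=2\delta$ yields

$$\sum\mu_t'G_t\le L\sum\nu_u(4G_u+E_u)\le4L\delta X+32L\delta Y.$$

We insert these estimates in (8), and use $L\sqrt\delta\le1/4$ and (6):

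$$Y\le B+4M^2\sqrt\delta\,(3X+12Y)\le B+4M^2\sqrt\delta\,(6D+54L^2Y)\le B+\tfrac12D+\tfrac12Y .$$

Thus $Y\le2B+D$. Together with (6), monotone convergence as $T\to\infty$ proves (5).

**Step 3: almost sure convergence.** The error $e_t$ need not tend to zero, so a further argument is required. Call a nonnegative random sequence *summable* if its sum over $t\ge t_0$ has finite expectation. By (5), the sequences $\alpha_t\|g_t\|^2$ and $\alpha_t^2\|V_t\|^2$ are summable. So is $\alpha_tc_t$ times the product of any two of $\|g_t\|,\|e_t\|,\|V_t\|$.

Define

$$\chi_t=\min\{1,\|g_t\|^2\},\qquad r_t=\|e_t\|-2\sigma,\qquad H_t=c_t\chi_tr_t\ge-2\sigma .$$

Inequality (2) implies

$$\mathbb E_t\|d_{t+1}\|\le2\beta_{t+1}\sigma+\psi_{t+1}M\alpha_t\|V_t\|,\tag{9}$$

so $\mathbb E_tr_{t+1}\le\psi_{t+1}(r_t+M\alpha_t\|V_t\|)$. The variable $\chi_{t+1}$ is known at time $t$. Hence (4) gives

$$\alpha_t\chi_tr_t\le H_t-\mathbb E_tH_{t+1}+\alpha_tc_t\chi_t\|e_t\|+M\alpha_tc_t\chi_{t+1}\|V_t\|+c_t|\chi_{t+1}-\chi_t|(\|e_t\|+2\sigma).$$

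The last three terms are summable, because $\chi_t\le\|g_t\|$, $\chi_{t+1}\le\|g_t\|+L\alpha_t\|V_t\|$, and

$$|\chi_{t+1}-\chi_t|\le\min\big\{2L\alpha_t\|V_t\|,\ 2L\alpha_t\|g_t\|\|V_t\|+L^2\alpha_t^2\|V_t\|^2\big\}.$$

Here the first bound is used with $\|e_t\|$ and the second with $2\sigma$. Since $\alpha_t\chi_t$ is summable, taking expectations and telescoping shows that $\alpha_t\chi_t\|e_t\|$ is summable. Hence so is $\alpha_t\chi_t\|V_t\|$.

Let $\Phi(x)=\int_0^x\min\{1,y^2\}\,dy$. Its derivative is 2-Lipschitz, so

$$\big|\Phi(\|g_{t+1}\|)-\Phi(\|g_t\|)\big|\le L\alpha_t\chi_t\|V_t\|+L^2\alpha_t^2\|V_t\|^2 .$$

Thus $\Phi(\|g_t\|)$ converges almost surely, and so does $\|g_t\|$. The limit is zero because $\sum\alpha_t\|g_t\|^2<\infty$ and $\sum\alpha_t=\infty$. ∎

### 3.2 The conditions are necessary

A *ramp* is a function $h:\mathbb R\to[0,\infty)$ with 1-Lipschitz derivative and $h(0)=h'(0)=0$. A sum of ramps in distinct coordinates of $\ell^2$ satisfies Assumption 1 with $L=1$.

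The next lemma turns one error of size $16/\sqrt{w_s}$ into a large gradient at a late time of our choice. Call $F>0$ *admissible at $s$* if $F=16/\sqrt{w_s}$, or if $w_s=\infty$ and $F\le1$.

**Lemma 3.** *Let $\alpha_t\le1$ for $t\ge s$, and let $F$ be admissible at $s$. For every sufficiently large $k$ there is a ramp $h$ such that the sequence*

$$x_s=0,\qquad x_{t+1}=x_t+\alpha_t\big(F\Psi_{s,t}-h'(x_t)\big)\tag{10}$$

*satisfies $h'(x_t)\le-\frac12$ and $x_{t+1}-x_t\ge\alpha_t$ for all $t\in I_k$.*

The following lemma produces such an error from noise of bounded variance.

**Lemma 4.** *Let $b_s<\infty$ and $\kappa>0$. There are an $F$ admissible at $s$ and a symmetric real random variable $\xi$ with $\mathbb E\xi^2\le128$, such that the mean $\bar\xi$ of $b_s$ independent copies satisfies*

$$\mathbb P(\kappa\bar\xi=F)\ge\tfrac18\min\{1,\kappa^2w_s/b_s\}.$$

**Theorem 3.** *In each case below there is a problem for which, with positive probability, $\limsup\|g_t\|\ge\frac12$ and $\sum\alpha_t\|g_t\|^2=\infty$.*

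*(i) $\limsup\alpha_t>0$. The problem is noiseless and lies in $\mathbb R$.*

*(ii) $\alpha_t\le1$ for large $t$, all $w_t$ are finite, and $S=\infty$. The problem lies in $\ell^2$ and has $L=1$, $M=0$, $\sigma^2=128$.*

*(iii) $\alpha_t\le1$ for large $t$, and $\sum_{u\in I_k}\mu_u\ge\rho$ for some $\rho\in(0,1]$ and infinitely many $k$. The problem lies in $\ell^2$ and has $L=1$, $M^2=\sigma^2=128\lceil160/\rho\rceil$.*

*Proof.* **(i)** Choose $a\in(0,1]$ and times $t_1<t_2<\cdots$ with $\alpha_{t_j}\ge a$. Put $t_0=-1$, and define

$$r_t=\prod_{i=t}^{t_j-1}(1+\alpha_i)^{-1}\quad(t_{j-1}<t\le t_j),\qquad x_0=0,\qquad x_{t+1}=x_t+\alpha_tr_t .$$

Prescribe $f(0)=0$ and $f'(x_t)=-r_t$. When $t$ is not one of the $t_j$, interpolate $f'$ linearly on $[x_t,x_{t+1}]$. The slope is $-1$, so $f$ decreases by at most $1/2$ between $x_{t_{j-1}+1}$ and $x_{t_j}$.

The interval $[x_{t_j},x_{t_j+1}]$ has length at least $a$. Join the two endpoint values of $f'$ linearly to zero over lengths $a/4$. Between these pieces, let $f'$ vanish except for a positive tent of base $a/2$, chosen so that $f(x_{t_j+1})=0$. The tent has area at most $3/4$. Extend $f'$ as a constant to $x<0$.

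Then $f\ge-1$ and $f'$ is $12a^{-2}$-Lipschitz. The noiseless algorithm produces the sequence $x_t$, and $f'(x_{t_j})=-1$ for every $j$.

**(ii)** Use one coordinate for each large $s$ with $\beta_s>0$ and $b_s<\infty$. Apply Lemma 4 with $\kappa=\beta_s$ to get $\xi_s$ and $F_s$. Then apply Lemma 3 to get a ramp $h_s$ and a window, choosing the windows pairwise disjoint. Set

$$f(x)=\sum_sh_s(x^{(s)}),\qquad \zeta_s(x)=-\xi_s\mathbf e_s,\qquad\omega_0=0,$$

with no noise at other times.

Coordinate $s$ stays at zero until time $s$, and receives noise only at that time. On the event $\beta_s\bar\xi_s=F_s$, it follows (10), by (1). These events are independent, and their probabilities have infinite sum because $S=\infty$. By the Borel–Cantelli lemma, almost surely $\|g_t\|\ge1/2$ throughout infinitely many disjoint windows.

**(iii)** Let $J=\lceil160/\rho\rceil$. Call $I_k$ *good* if $\sum_{u\in I_k}\mu_u\ge\rho$ and $\alpha_t\le1$ for all $t\ge k$. We construct a tree with finite generations. Each node $v$ has a coordinate, a function $h_v$, a good window $I(v)$, and a deterministic trajectory $z^v_t$ satisfying

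$$h_v'(z_t^v)\le-\tfrac12,\qquad z^v_{t+1}-z^v_t\ge\alpha_t\qquad(t\in I(v)).\tag{11}$$

For the root, choose any good window and put $z_t=\sum_{j<t}\alpha_j$. Its function has derivative $-1$ until this trajectory has passed the window. The derivative then rises with slope 1 to zero and stays there.

The children of $v$ are the triples $v'=(v,u,j)$ with $u\in I(v)$, $\mu_u>0$ and $1\le j\le J$. For each child, apply Lemma 4 with $s=u+1$ and $\kappa=\psi_{u+1}\alpha_u$ to get $\xi_{v'}$ and $F_{v'}$. Lemma 3 supplies a ramp $h_{v'}$ and a trajectory satisfying (11). We take its good window to be later than all windows chosen so far.

Let $f(x)=\sum_vh_v(x^{(v)})$ and $\omega_0=0$. For $u\in I(v)$ with $\mu_u>0$, define

$$\zeta_{u+1}(x)=\min\big\{\alpha_u,\ |x^{(v)}-z^v_{u+1}|\big\}\sum_{j=1}^J\xi_{(v,u,j)}\mathbf e_{(v,u,j)},$$

where all the variables $\xi$ are independent. There is no noise at other times. The windows are disjoint, so this is well defined. The scalar factor is 1-Lipschitz and at most 1, so Assumption 2 holds with $M^2=\sigma^2=128J$.

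Call a child $v'=(v,u,j)$ *marked* if $\psi_{u+1}\alpha_u\bar\xi_{v'}=F_{v'}$. The root is *active*, and so is every marked child of an active node.

By induction, the coordinate of an active node follows its prescribed trajectory. Indeed, if $v$ does so, the scalar factor in $\zeta_{u+1}$ equals $\alpha_u$ at $\omega_u$ and zero at $\omega_{u+1}$. By (1), a marked child receives the error $-F_{v'}$ at time $u+1$. It receives no other noise, so it follows (10).

The marks are independent. The number of marked children of any node has mean

$$\lambda\ge\frac J8\sum_{u\in I(v)}\min\{1,\mu_u\}\ge20$$

and variance at most $\lambda$. By Chebyshev's inequality, it is at least two with probability at least $1-\lambda/(\lambda-1)^2>0.9$. The active tree therefore dominates a Galton–Watson tree in which a node has two children with probability $0.9$ and none otherwise. That tree is infinite with positive probability. On this event, (11) gives $\|g_t\|\ge1/2$ throughout infinitely many disjoint windows. ∎

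**Proof of Theorem 1.** Theorem 2 shows that (a) implies (b) and (c).

Suppose that (a) fails. If some $w_s$ is infinite, then for all $u>s$ we have $w_u=\infty$ and $\psi_u>0$, hence $b_u<\infty$. In that case $\mu_u=\infty$ for all $u\ge s$. So one of the cases of Theorem 3 always applies, and (b) fails.

Case (i) also contradicts (c). In case (ii), keep only the first $n$ coordinates. In case (iii), keep only the first $n$ generations. These finite-dimensional problems have common constants $L,M,\sigma,\Delta$, and the retained coordinates evolve as before. By monotone convergence, $\sum\alpha_t\mathbb E\|g_t\|^2$ is unbounded as $n\to\infty$. Thus (c) fails. ∎

## 4 Consequences for the Choice of Parameters

### 4.1 Step size is reduced

**Corollary 1.** *Let $b_t=1$, $\alpha_t=At^{-a}$ and $\beta_t=Bt^{-\gamma}\le1$ for large $t$, where $A,B>0$, $0<a\le1$ and $\gamma\ge0$. The schedule is convergent if and only if*

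$$a+\max\{a,\gamma\}>1,\qquad\gamma<2a,$$

*and either $\gamma<1$, or $\gamma=1$ and $a+2B>1$.*

*Proof.* Let $\gamma<1$. We have $\Psi_{t,u}\le\exp(-\sum_{j=t+1}^u\beta_j)$, and $\Psi_{t,u}\ge3/4$ for $u-t\le1/(4\beta_t)$. Inserting these bounds in (3) gives

$$c_t\asymp\min\{1,\alpha_t/\beta_t\},\qquad w_t\asymp\alpha_tc_t/\beta_t.\tag{12}$$

Hence $\beta_t^2w_t\asymp\alpha_t\min\{\alpha_t,\beta_t\}$, which is summable exactly when $a+\max\{a,\gamma\}>1$. If $\gamma\le a$, then $\alpha_tw_t\asymp t^{2\gamma-3a}\to0$, so $\Theta_t\to0$. If $\gamma>a$, then $\Theta_t\asymp t^{\gamma-2a}$.

Let $\gamma=1$. Then $\Psi_{t,u}\asymp(t/u)^B$ and $c_t\asymp1$. Thus $w_t$ is finite for large $t$ exactly when $a+2B>1$. In that case $w_t\asymp t^{1-a}$, $S<\infty$ and $\Theta_t\asymp t^{1-2a}$.

If $\gamma>1$, then $\inf_u\Psi_{t,u}>0$ for large $t$, and Lemma 1 gives $w_t=\infty$. ∎

**Remark 2.** The schedule $\alpha_t=t^{-0.4}$, $\beta_t=t^{-0.7}$ is convergent although $\sum\alpha_t^2=\infty$. The schedule $\alpha_t=t^{-0.6}$, $\beta_t=0.1/t$ is not convergent, although both sequences satisfy the Robbins–Monro conditions.

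The R-SRM exponents $(1/3,2/3)$ are excluded by Corollary 1. This failure does not require time-dependent noise.

**Proposition 1.** *Let $b_t=1$, $\alpha_t\asymp t^{-1/3}$ and $\beta_t\asymp t^{-2/3}$. There is a problem in $\ell^2$ with independent, identically distributed samples for which $\limsup\|g_t\|\ge\frac12$ almost surely.*

*Proof.* Constants $c,C,C_0>0$ below depend only on the schedule. Use a noiseless coordinate $z$, starting at zero, with objective $e^{-z}$ for $z\ge0$, extended linearly to $z<0$. Then $e^{z_{t+1}}-e^{z_t}\asymp\alpha_t$, so $e^{z_t}\asymp t^{2/3}$. Hence $|z_t-j\log4|\le C_0$ for $8^j\le t\le8^{j+1}$.

Let $a_j:\mathbb R\to[0,1]$ be 1-Lipschitz, equal to 1 within distance $C_0$ of $j\log4$, and zero beyond distance $C_0+1$. Let the $\xi_j$ be independent, taking each of the values $\pm K8^{j/2}$ with probability $8^{-j}/2$, and zero otherwise. Define

$$\zeta(x)=-\sum_{j\ge1}a_j(z)\xi_j\mathbf e_j .$$

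The supports of the $a_j$ have bounded overlap, so Assumption 2 holds for every $K$.

Put $\lambda_j=2^{-j/2}$. Coordinate $j$ starts at zero and carries the following ramp. Its derivative rises from 0 to $\lambda_j$, stays there up to the point $2/\lambda_j$, falls to $-1$ and returns to 0. All these changes have slope $\pm1$. The positive area exceeds the negative area, so this is a ramp.

We have $a_j(z_{t-1})=a_j(z_t)=0$ for $t>C8^j$. Consider the event that exactly one sample up to time $C8^j$ has $\xi_j\ne0$, that its value is positive, and that its time $s$ lies in $(8^j,8^{j+1}]$. These events are independent and have probability at least $c$. Almost surely, infinitely many occur.

On such an event, coordinate $j$ follows (10) with $F=\beta_sK8^{j/2}\asymp K\lambda_j$. For large $j$, we have $F\Psi_{s,t}\ge cK\lambda_j$ during the next $4^j$ steps, and their step sizes sum to at least $c\lambda_j^{-2}$. For a sufficiently large constant $K$, the coordinate therefore crosses the whole support of the derivative of its ramp. Its increments tend to zero as $j\to\infty$, so it visits a point where that derivative is at most $-1/2$. ∎

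The next theorem shows that no other schedule combines convergence with the optimal rate. Let $\tau_T=\sum_{t<T}\alpha_t$, and let $N_T=\sum_{t\le T}b_t$ be the number of samples.

**Theorem 4.** *Suppose that all batch sizes are finite, $\alpha_t\le1$ for large $t$, $S<\infty$ and $\limsup\Theta_t<\infty$. Then*

$$\tau_T=o(N_T^{2/3}).$$

*In particular, this holds for every convergent schedule with finite batch sizes.*

*Proof.* Choose $t_0$ such that $\alpha_t\le1$ and $\Theta_t\le\Theta^*<\infty$ for $t\ge t_0$. Put $t_{k+1}=t_k^+$ and $J_k=I_{t_k}$. Let $n_0=N_{t_1}$, let $n_k=\sum_{t=t_k}^{t_{k+1}}b_t$ for $k\ge1$, and write $n[i,k]=n_i+\dots+n_k$. Define

$$\lambda_{s,k}=\beta_s\sum_{u\in J_k,\,u\ge s}\alpha_u\Psi_{s,u},\qquad\varepsilon_k=\sum_{s\ge0}\frac{\lambda_{s,k}^2}{b_s}.$$

Lemma 1 gives $\sum_k\varepsilon_k\le15S<\infty$.

Fix $k\ge1$. Let $i<k$ be the largest index with $\Psi_{t_i,t_k}\le1/2$, or let $i=0$ if there is none. Telescoping gives

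$$\sum_{s=t+1}^u\beta_s\Psi_{s,u}=1-\Psi_{t,u},\qquad\sum_{s=0}^u\beta_s\Psi_{s,u}=1 .$$

So the $\lambda_{s,k}$ sum to at least $1/2$ over the times counted in $n[i,k]$. By the Cauchy–Schwarz inequality,

$$\varepsilon_k\ge\frac1{4\,n[i,k]}.\tag{13}$$

The choice of $i$ also gives $\Psi_{t_{i+1},t_k}>1/2$. For $i<j<k$ and $u\in J_j$, apply Lemma 1 to $J_{j+1},\dots,J_{k-1}$. This yields $\psi_{u+1}^2w_{u+1}\ge(k-j-1)/60$. Since $\sum_{u\in J_j}\alpha_u^2/b_{u+1}\ge1/n_j$, we obtain

$$n_j\ge\frac{k-j-1}{60\,\Theta^*}.$$

Together with $n_j\ge1$, this gives $n[i,k]\ge c(k-i+1)^2$ for a constant $c>0$. Put $A_k=n[i,k]/(k-i+1)$. Then $n[i,k]\le A_k^2/c$, so (13) implies $\varepsilon_k\ge c/(4A_k^2)$.

At most $n[0,K]/y$ indices $k\le K$ have $A_k>y$. To see this, select their intervals $[i,k]$ greedily from the right. The selected intervals are disjoint, cover these indices, and each has average greater than $y$.

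Take $y=4n[0,K]/K$. At least $K/4$ indices in $(K/2,K]$ then have $A_k\le y$, and therefore

$$\frac{cK^3}{256\,n[0,K]^2}\le\sum_{k>K/2}\varepsilon_k\longrightarrow0 .$$

For $t_{K+1}\le T<t_{K+2}$ we have $\tau_T\le2K+O(1)$ and $n[0,K]\le2N_T$. The claim follows. ∎

**Remark 3.** Put $\epsilon^2=\Delta/(\tau_T+1)$. Take a noiseless function on $\mathbb R$ whose derivative is $-\epsilon$ up to the point $\epsilon\tau_T$ and then rises to zero with slope 1. From $\omega_0=0$, its initial gap is at most $\Delta$ and $\min_{t\le T}\|g_t\|^2=\epsilon^2$. Under Theorem 4, the worst-case value of $N_T^{2/3}\min_{t\le T}\|g_t\|^2$ therefore tends to infinity.

A logarithmic loss is enough. For $p>1/3$, take single samples and

$$\alpha_t=t^{-1/3}(\log t)^{-p},\qquad\beta_t=(t\log t)^{-2/3}$$

for large $t$. The estimates (12) hold by the same argument and show that this schedule is convergent. By (5), $\min_{t<T}\mathbb E\|g_t\|^2=O(T^{-2/3}(\log T)^p)$.

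### 4.2 Step size is fixed

A fixed step size cannot work for all $L$, by Theorem 3(i). When the constants are known, Theorem 2 still applies. Take $\alpha_t\equiv\alpha\le\delta/4$, $\beta_t=t^{-1/2}$ and $b_t=\lceil t^p\rceil$ with $p>1/2$. Then (12) gives $w_t\asymp t^{1/2}$, so $S<\infty$ and $\Theta_t\le2\alpha+o(1)$. Hence $\|g_t\|\to0$ almost surely.

The exponent $1/2$ cannot be lowered by any choice of weights. Suppose that a schedule with $\alpha_t\equiv\alpha\le1$ and finite batches converges on all problems with $L=1$ and $M^2=\sigma^2=20480$. Theorem 3(iii) with $\rho=1$ shows that $\limsup\Theta_t<\infty$ and that all $w_t$ are finite. Theorem 3(ii) then gives $S<\infty$. By Theorem 4, $N_T/T^{3/2}\to\infty$.

### 4.3 Special case 1: R-SRG

Suppose that outer loop $s$ has $m_s$ iterations with step size $\alpha^s$. Its first iteration is a restart. The others have $\psi_t=1$ and batch size $b^s$.

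**Corollary 2.** *R-SRG satisfies $\|g_t\|\to0$ almost surely on every problem if and only if*

$$\sum_sm_s\alpha^s=\infty,\qquad\alpha^s\to0,\qquad\frac{m_s(\alpha^s)^2}{b^s}\to0 .$$

*Proof.* Here $S=0$, and $w_t\le m_s\alpha^s$ in loop $s$. The stated conditions therefore imply Theorem 1(a).

The first two conditions are necessary by Section 3. Suppose they hold, but $m_s(\alpha^s)^2/b^s\ge\rho>0$ along a subsequence. Then $m_s\alpha^s\to\infty$ along it, and loop $s$ contains at least $m_s\alpha^s/2-1$ consecutive windows. By Lemma 1, the first of them satisfies

$$\sum_u\mu_u\ge\frac{\alpha^s(m_s\alpha^s/2-2)}{15\,b^s}\ge\frac\rho{30}-o(1).$$

Thus $\Theta_t\not\to0$. ∎

### 4.4 Special case 2: the three-term hybrid

Following [20], restart at every multiple of a fixed integer $m$. Let $\tilde\omega$ be the iterate at the last restart. At all other times, choose a deterministic $\phi_t\in[0,\beta_t]$ and subtract

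$$\phi_t\,\mathcal T_{\tilde\omega}^{\omega_t}\big(\bar g_t(\tilde\omega)-\operatorname{grad}f(\tilde\omega)\big)$$

from the direction in Algorithm 1. The weights of R-SVRG, R-SRG and R-SGD are then $\phi_t$, $\psi_t$ and $\theta_t=1-\phi_t-\psi_t$.

**Assumption 3.** The maps $\mathcal T_x^y:T_x\mathcal M\to T_y\mathcal M$ are linear isometries, and

$$\mathbb E\|\zeta_t(y)-\mathcal T_x^y\zeta_t(x)\|^2\le M^2\operatorname{dist}(x,y)^2,\qquad\operatorname{dist}(x,R_x(\eta))\le C_R\|\eta\|$$

for some $C_R\ge1$.

**Theorem 5.** *The three-term algorithm satisfies $\|g_t\|\to0$ almost surely on every problem obeying Assumption 3 if and only if*

$$\sum_t\alpha_t=\infty,\qquad\alpha_t\to0,\qquad S':=\sum_t\frac{(1-\phi_t-\psi_t)^2w_t}{b_t}<\infty .$$

*Proof.* The recursion in (1) holds with

$$d_t=\theta_t\bar\zeta_t(\omega_t)+\psi_t\big(\bar\zeta_t(\omega_t)-\mathcal T_{\eta_{t-1}}\bar\zeta_t(\omega_{t-1})\big)+\phi_t\big(\bar\zeta_t(\omega_t)-\mathcal T_{\tilde\omega}^{\omega_t}\bar\zeta_t(\tilde\omega)\big).$$

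This term has conditional mean zero and satisfies (9). By Assumption 3,

$$\mathbb E\|d_t\|^2\le\frac{2\theta_t^2\sigma^2}{b_t}+2mC_R^2M^2\sum_{u=m\lfloor t/m\rfloor}^{t-1}\alpha_u^2\,\mathbb E\|V_u\|^2 .$$

Assume the three conditions. The weight $w_t$ is at most the square of the sum of the step sizes in its loop, so $w_t\to0$. Let $t_0$ be a late restart time. Step 1 of the proof of Theorem 2 gives (6) unchanged. In place of (8), we have

$$Y\le2\sigma^2S'+8m^2C_R^2M^2\Big(\sup_{t\ge t_0}w_t\Big)(X+Y).$$

For large $t_0$, this and (6) bound $X$ and $Y$ independently of $T$. Step 3 then gives almost sure convergence.

The first two conditions are necessary by the noiseless examples of Section 3. For noise that does not depend on the point, $d_t=\theta_t\bar\zeta_t$. The proof of Theorem 3(ii), with $\kappa=\theta_s$, therefore shows that $S'<\infty$ is necessary. ∎

**Remark 4.** Since $S'\le m^2\sum\alpha_t^2$, Robbins–Monro steps give almost sure convergence for every prescribed choice of the three weights. Under Assumptions 1–3, the clipping, the compactness and the higher derivatives used in [20] are not needed.

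## 5 Conclusions

For the hybrid of R-SGD and R-SRG, the Robbins–Monro conditions are replaced by $\sum\alpha_t=\infty$, $S<\infty$ and $\Theta_t\to0$. The criterion is exact for every deterministic schedule. It shows that the step sizes of a convergent method can sum to nearly $N^{2/3}$ after $N$ samples, but never to a fixed multiple of it.

The necessity results concern the whole problem class. The general counterexamples to almost sure convergence lie in $\ell^2$ and use noise whose law depends on time. Theorem 1(c) is their finite-dimensional form, and Proposition 1 removes the time dependence for the R-SRM schedule. We have not determined the exact criterion on a fixed compact manifold, for identically distributed samples under arbitrary schedules, or for schedules that depend on the iterates.

## Appendix A. Proofs of the lemmas in Section 3

**Proof of Lemma 1.** For $u\le v$ in $I$, we have $\prod_{j=u}^v(1+\alpha_j)\le e^2$. Put $y_u=\alpha_u\Psi_{s,u}$ for $u\in I$ with $u\ge s$. Since $\Psi_{s,u}\Psi_{u,v}=\Psi_{s,v}$,

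$$\sum_u\alpha_u\hat c_u\Psi_{s,u}^2\ge e^{-2}\sum_{u\le v}y_uy_v\ge\frac1{2e^2}\Big(\sum_uy_u\Big)^2 .$$

Finally, $2e^2<15$. ∎

**Proof of Lemma 2.** Put $s_0=s$ and $s_{k+1}=s_k^+$. Since $\Psi_{s,u}^2\hat w_u\le\hat w_s$, the window $I_{s_0}$ contributes at most $\rho\hat w_s$. For $k\ge1$ with $s_k<T$, Lemma 1 bounds the contribution of $I_{s_k}$ by

$$\rho\,\Psi_{s,s_k}^2\le\rho\Big(\sum_{u\in I_{s_{k-1}}}\alpha_u\Psi_{s,u}\Big)^2\le15\rho\sum_{u\in I_{s_{k-1}}}\alpha_u\hat c_u\Psi_{s,u}^2 .$$

These contributions sum to at most $15\rho\hat w_s$. ∎

**Proof of Lemma 3.** Put $F_t=F\Psi_{s,t}$ and $q_t=c_tF_t/8$. By (3) and (4),

$$0\le q_t-q_{t+1}\le\frac{\alpha_tF_t}8,\qquad\sum_{t\ge s}\alpha_tF_tq_t=\frac{F^2w_s}8 .\tag{14}$$

If $w_s<\infty$, Lemma 1 applied to successive windows shows that $F_t\to0$. If $w_s=\infty$, then $F_t\le F\le1$. In both cases there is $t_1>s$ with $F_t\le1$ for $t\ge t_1$.

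*Construction.* For $k\ge t_1$, define

$$r_s=0,\qquad r_t=\prod_{j=t}^{k-1}(1+\alpha_j)^{-1}\quad(s<t\le k),\qquad r_t=1\quad(t>k).$$

For fixed $t$, we have $r_t\to0$ as $k\to\infty$. Take $k$ so large that $r_{s+1}\le\alpha_sF/2$. Starting from $x_s=0$, set

$$x_{t+1}=x_t+\alpha_t\big(F_t-\min\{x_t,\,q_t-r_t\}\big),\qquad s\le t<k^+ .$$

By induction $x_t\ge0$ and

$$0<\alpha_t\big(\tfrac78F_t+r_t\big)\le x_{t+1}-x_t\le\alpha_t(F_t+r_t).\tag{15}$$

Let $q(\cdot)$ and $r(\cdot)$ be the piecewise linear functions on $[0,x_{k^+}]$ with values $q_t$ and $r_t$ at $x_t$. The difference $q-r$ is nonincreasing. Its decrease over step $t>s$ is at most $\alpha_t(F_t/8+r_t)$, and over step $s$ it is at most $5\alpha_sF/8$. By (15), it is 1-Lipschitz.

Set $h=0$ on $(-\infty,0]$, and

$$h'(x)=\min\{x,\ q(x)-r(x)\}\qquad(0\le x\le x_{k^+}).$$

The value at $x_{k^+}$ lies in $[-1,0)$. From there, let $h'$ rise with slope 1 to zero and remain zero.

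Then $h'$ is 1-Lipschitz and the points $x_t$ satisfy (10). For $t\in I_k$, we have $h'(x_t)\le\frac18-1$, and (15) gives $x_{t+1}-x_t\ge\alpha_t$.

*Nonnegativity.* The derivative $h'$ is first nonnegative and then nonpositive. It is therefore enough to show that $\int_0^\infty h'\ge0$. Since $\min\{x,q-r\}\ge q-r-(q_s-x)_+$,

$$\int_0^\infty h'\ge\int q-\frac{q_s^2}2-\int r-\frac12 .\tag{16}$$

By (15), $\int q\ge\frac7{16}\sum_{s\le t<k^+}\alpha_tF_tq_t$. If $w_s=\infty$, this tends to infinity with $k$. If $w_s<\infty$, then $F^2w_s=256$, so by (14) the lower bound tends to 14. In this case also

$$q_s^2\le2\sum_{t\ge s}q_t(q_t-q_{t+1})\le8 .$$

In both cases, $\liminf_{k\to\infty}\big(\int q-q_s^2/2\big)\ge10$.

Next, (15) gives $\int r\le\sum_{s\le t<k^+}\alpha_t(F_t+r_t)r_{t+1}$. The terms with $t<t_1$ tend to zero as $k\to\infty$. For the others, $F_t+r_t\le2$. Moreover, $\alpha_tr_{t+1}\le2(r_{t+1}-r_t)$ for $s<t<k$, and the step sizes in $I_k$ sum to at most 2. Hence $\limsup_{k\to\infty}\int r\le8$. The right side of (16) is positive for large $k$. ∎

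**Proof of Lemma 4.** Write $b=b_s$ and $\pi=\min\{1,\kappa^2w_s/b\}$. Take $F=16/\sqrt{w_s}$ if $w_s<\infty$, and $F=\min\{1,16\kappa/\sqrt b\}$ otherwise. In both cases $F^2\pi\le256\kappa^2/b$.

Let $\xi$ take each of the values $\pm Fb/\kappa$ with probability $\pi/(4b)$, and be zero otherwise. Then $\mathbb E\xi^2=F^2\pi b/(2\kappa^2)\le128$. The probability that exactly one of the $b$ copies is nonzero, and that it is positive, equals

$$\frac\pi4\Big(1-\frac\pi{2b}\Big)^{b-1}\ge\frac\pi8 .$$

On this event, $\kappa\bar\xi=F$. ∎
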